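# Exact worst-case rate of the smoothing penalty approach for affine Cartesian $P_0$ second-order cone complementarity problems with a unique solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how slowly the smoothing power penalty approach can converge on a second-order cone complementarity problem (SOCCP) whose function has only the Cartesian $P_0$-property. Suppose that the function is affine or piecewise affine and that the solution is unique. Let $m$ be the number of cones of dimension at least three in which strict complementarity fails. We prove a local error bound with exponent $3^{-m}$ in the natural residual, whatever the number of variables. For the standard smoothing functions and a sufficiently small smoothing parameter, this gives the rate $O(\alpha^{-1/(3^m\sigma)})$, where $\alpha$ is the penalty parameter and $\sigma$ is the power. For every $m$, we construct an affine problem in $3m+2$ variables on which this rate is attained and no choice of the smoothing parameter improves its order.

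**Keywords** Second-order cone · Cartesian $P_0$-property · Penalty method · Error bound

**Mathematics Subject Classification** 90C31 · 90C33 · 65K15

## 1 Introduction

Write $\mathcal K^k=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{k-1}:\|x_2\|\le x_1\}$ for the second-order cone, with $\mathcal K^1=\mathbb R_+$, and let $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^n$. Vectors $x=(x^1,\dots,x^r)$ and functions $F=(F_1,\dots,F_r):\mathbb R^n\to\mathbb R^n$ are split into blocks accordingly. The second-order cone complementarity problem (SOCCP) asks for $x$ with
$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{1}$$
Its solutions are the zeros of the natural residual $G(x)=x-[x-F(x)]_+$, where $[\cdot]_+$ is the projection onto $\mathcal K$.

Power penalty methods were developed for the nonnegative orthant in [9, 19] and for second-order cones in [7, 8]. Nguyen, Alcantara, Hao and Chen [15] replace (1) by the approximate penalty equation (APE)
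$$F(x)-\alpha\,\Phi^-(\mu,x)^\sigma=0, \tag{2}$$
where $\Phi^-(\mu,\cdot)$ smooths $[x]_-=[-x]_+$. They show that its solution is within $O(\alpha^{-1/(\xi\sigma)})$ of the solution of (1), provided that $F$ is a uniform $\xi$-$P$ function and $\mu$ is small enough. Their experiments go beyond this hypothesis: they include singular matrices, and one smoothing function is recommended for $P_0$ problems. Regularization methods are known to handle Cartesian $P_0$ functions [16], so it is natural to ask what rate (2) retains in that class.

The question is closely tied to error bounds. For affine $F$ and polyhedral $\mathcal K$, a local Lipschitz error bound always holds [17]. For second-order cones, Ye and Zhou [20] give sufficient conditions for such a bound, and recent work derives bounds of this type from strict complementarity in convex conic programs [2, 12]. Without regularity, facial reduction gives Hölder exponents that are powers of $1/2$ for convex conic feasibility problems [13, 18]. It relies on convexity and does not apply directly to a nonmonotone SOCCP. General results on polynomial systems, such as [11], give exponents that deteriorate with the number of variables.

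We determine the worst-case rate for piecewise affine Cartesian $P_0$ functions when (1) has a unique solution $x_*$. Nothing is assumed about uniqueness for perturbed data. Call block $\nu$ *degenerate* if
$$n_\nu\ge3\quad\text{and}\quad x_*^\nu+F_\nu(x_*)\notin\operatorname{int}\mathcal K^{n_\nu},$$
and let $m$ be the number of degenerate blocks. Under these hypotheses there are three results.

First, $\|x-x_*\|\le C\|G(x)\|^{1/3^m}$ whenever $G(x)$ is small (Theorem 3.4). In particular, strict complementarity gives a Lipschitz bound without monotonicity.

Second, for smoothing functions satisfying Assumption 2.1, which covers both of those used in [15], the solutions $x_{\mu,\alpha}$ of (2) satisfy
$$\|x_{\mu,\alpha}-x_*\|\le C\big(\alpha^{-1/\sigma}+h_{\mu,\alpha}\big)^{1/3^m} \tag{3}$$
once the right-hand side is small (Theorem 3.5). Here $h_{\mu,\alpha}\ge0$ is the root of a scalar equation, and it tends to zero with $\mu$.

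Third, for each $m$ a single affine problem satisfies the reverse of (3), with another constant (Theorem 4.1). On this problem, accuracy $\epsilon$ requires $\alpha$ of order at least $\epsilon^{-3^m\sigma}$, however $\mu$ is chosen. Both bounds have versions for arbitrary continuous nonincreasing spectral penalties.

For the upper bound, we truncate the Taylor series of a curve of approximate solutions at an order $N$. We show that uniqueness forces some block to obstruct the truncation, and that one block can obstruct only a set of orders of measure at most $\ln3$ with respect to $dN/N$. The argument uses weak univalence, in the sense of Gowda and Sznajder [6], and Minty's correspondence between monotone relations and nonexpansive maps [14]. For the lower bound, the idea of chaining small blocks comes from Sturm's example for linear matrix inequalities [18], in which each link takes a square root.

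Section 2 collects the tools. The upper bounds are proved in Sect. 3 and the lower bound in Sect. 4. Section 5 concludes.

## 2 Preliminaries

### 2.1 The second-order cone

The facts in this subsection are standard; see [5] for background. A vector $x\in\mathbb R^k$ has spectral values $\lambda_i(x)=x_1+(-1)^i\|x_2\|$ and spectral vectors $u_x^{(i)}=\frac12(1,(-1)^ix_2/\|x_2\|)$, $i=1,2$. Any unit vector replaces $x_2/\|x_2\|$ if $x_2=0$. We have $\|x\|^2=\frac12(\lambda_1(x)^2+\lambda_2(x)^2)$. A scalar function $g$ acts on vectors by
$$g(x)=g(\lambda_1(x))u_x^{(1)}+g(\lambda_2(x))u_x^{(2)}.$$
It acts in the usual way if $k=1$, and block by block on $\mathbb R^n$. The projection $[x]_+$ corresponds to $g(t)=\max\{t,0\}$.

The Cauchy–Schwarz inequality gives $\langle x,y\rangle\le\frac12\sum_i\lambda_i(x)\lambda_i(y)$. Hence, for nondecreasing $g$ and $x,y\in\mathbb R^k$,
$$\langle x-y,g(x)-g(y)\rangle\ge\tfrac12\sum_{i=1}^2\big(\lambda_i(x)-\lambda_i(y)\big)\big(g(\lambda_i(x))-g(\lambda_i(y))\big)\ge0. \tag{4}$$

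For a pair $p=(y,z)$ we write $p^\nu=(y^\nu,z^\nu)$ and $Q(p)=\langle y,z\rangle$. Let
$$\Omega_\nu=\{p\in\mathcal K^{n_\nu}\times\mathcal K^{n_\nu}:Q(p)=0\},\qquad \Omega=\{p:p^\nu\in\Omega_\nu\text{ for all }\nu\}.$$
Then $(y,z)\in\Omega$ if and only if $y=[y-z]_+$.

Let $k\ge3$ and let $\bar y\ne0$ lie on the boundary of $\mathcal K^k$. There are orthonormal coordinates $v=(v_1,v_2,v_3)\in\mathbb R\times\mathbb R^{k-2}\times\mathbb R$ in which
$$\bar y=(\|\bar y\|,0,0),\qquad \mathcal K^k=\{v:\ v_1\ge0,\ v_3\ge0,\ 2v_1v_3\ge\|v_2\|^2\}. \tag{5}$$
In these coordinates, a complementary pair with $y_1>0$ and $z\ne0$ has the form
$$y=y_1\big(1,\theta,\tfrac12\|\theta\|^2\big),\qquad z=z_3\big(\tfrac12\|\theta\|^2,-\theta,1\big),\qquad\theta=y_2/y_1. \tag{6}$$

### 2.2 Penalty functions and their accuracy

A *penalty function* is a continuous nonincreasing function $\psi:\mathbb R\to[0,\infty)$. Its penalty equation is
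$$F(x)=\psi(x). \tag{7}$$
Let $j$ be the inverse of the increasing bijection $t\mapsto t-\psi(t)$. Then (7) is equivalent to $x=j(x-F(x))$. For $R>0$, put
$$h=j(0),\qquad l_R=j(-R),\qquad \eta_R(\psi)=\max\{h,-l_R\}.$$
Thus $\psi(h)=h\ge0$, $\psi(l_R)=l_R+R$ and $l_R<h$. In particular, $\eta_R(\psi)>0$.

We call a map $J(s)=(J_1(s^1),\dots,J_r(s^r))$ on $\mathbb R^n$ a *block resolvent* if each $J_\nu$ is firmly nonexpansive, that is,
$$\|J_\nu(s)-J_\nu(s')\|^2\le\langle J_\nu(s)-J_\nu(s'),s-s'\rangle .$$
Equivalently, each $T_\nu=2J_\nu-\mathrm{id}$ is nonexpansive. The projection $[\cdot]_+$ is a block resolvent.

**Lemma 2.1** *The map $j$ is a block resolvent. If all spectral values of $s\in\mathbb R^n$ are at least $-R$, then $\|j(s)-[s]_+\|\le\sqrt r\,\eta_R(\psi)$.*

*Proof* In one block, let $x=j(s)$ and $x'=j(s')$. By (4) with $g=-\psi$,
$$\langle x-x',s-s'\rangle=\|x-x'\|^2-\langle x-x',\psi(x)-\psi(x')\rangle\ge\|x-x'\|^2.$$
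For a scalar $t\ge0$ we have $j(t)\ge h$, so $j(t)-t=\psi(j(t))\in[0,h]$. For $-R\le t\le0$ we have $l_R\le j(t)\le h$. Applying these bounds to the spectral values gives the estimate. □

Fix $\sigma>0$. The APE (2) is (7) with $\psi_{\mu,\alpha}(t)=\alpha\phi^-(\mu,t)^\sigma$, where $\phi^-$ is a scalar smoothing function. All our statements about (2) are made under the following assumption.

**Assumption 2.1** For each $\mu>0$, the function $\phi^-(\mu,\cdot)$ is nonincreasing and $1$-Lipschitz, and $\phi^-(\mu,t)\ge[t]_-$. Moreover, $\phi^-(\mu,t)\to[t]_-$ as $\mu\downarrow0$.

Both functions used in [15], namely $\mu\ln(1+e^{-t/\mu})$ and $\frac12(\sqrt{4\mu^2+t^2}-t)$, satisfy it. Let $h_{\mu,\alpha}$ be the root of $h=\alpha\phi^-(\mu,h)^\sigma$, and set
$$\varepsilon_{\mu,\alpha}=\alpha^{-1/\sigma}+h_{\mu,\alpha}.$$
Since $0\le h_{\mu,\alpha}\le\alpha\phi^-(\mu,0)^\sigma$, we have $h_{\mu,\alpha}\to0$ as $\mu\downarrow0$ for fixed $\alpha$.

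**Lemma 2.2** *Let $c_\sigma=\frac13\big((3/4)^{1/\sigma}-(1/4)^{1/\sigma}\big)$. For all $\mu,\alpha,R>0$,*
$$\eta_R(\psi_{\mu,\alpha})\le\max\{1,R^{1/\sigma}\}\,\varepsilon_{\mu,\alpha},\qquad \eta_1(\psi_{\mu,\alpha})\ge\min\{\tfrac14,\ c_\sigma\varepsilon_{\mu,\alpha}\}.$$

*Proof* If $l_R<0$, then $\alpha(-l_R)^\sigma\le\psi_{\mu,\alpha}(l_R)\le R$. This gives the first inequality. For the second, suppose that $\eta_1\le\frac14$. The Lipschitz property yields
$$2\eta_1\ge h-l_1\ge\phi^-(\mu,l_1)-\phi^-(\mu,h)=\big((1+l_1)^{1/\sigma}-h^{1/\sigma}\big)\alpha^{-1/\sigma}. \tag{8}$$
The last expression is at least $3c_\sigma\alpha^{-1/\sigma}$. Adding $\eta_1\ge h\ge3c_\sigma h$ completes the proof. □

### 2.3 Cartesian $P_0$ functions and semialgebraic sets

**Definition 2.3** [4] $F$ is a *Cartesian $P_0$ function* if, for all $x\ne y$, there is an index $\nu$ with $x^\nu\ne y^\nu$ and $\langle x^\nu-y^\nu,F_\nu(x)-F_\nu(y)\rangle\ge0$.

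Monotone functions and uniform $\xi$-$P$ functions have this property. For a block resolvent $J$, define
$$G_J(x)=x-J(x-F(x)),\qquad \Gamma(J_\nu)=\{(y,z):y+z=T_\nu(y-z)\}.$$
Then $G_J(x)=0$ if and only if $(x^\nu,F_\nu(x))\in\Gamma(J_\nu)$ for all $\nu$. For $J=[\cdot]_+$, we have $G_J=G$ and $\Gamma(J_\nu)=\Omega_\nu$.

The next lemma is a form of the weak univalence principle of [6]; see also [4, Sect. 3.6].

**Lemma 2.4** *Let $F$ be a continuous Cartesian $P_0$ function, $J$ a block resolvent and $B$ an open ball. Put $\beta=\min_{\partial B}\|G_J\|$. If $\|G_J(x_0)\|<\beta$ for some $x_0\in B$, then $G_J$ has a zero in $B$, and $\|G_J\|\ge\beta$ outside $B$.*

*Proof* For $\rho>0$, let $G^\rho(x)=x-J(x-F(x)-\rho x)$. Then $\|G^\rho(x)-G_J(x)\|\le\rho\|x\|$. If $G^\rho(x)=G^\rho(y)$, firm nonexpansiveness gives
$$\langle x^\nu-y^\nu,F_\nu(x)-F_\nu(y)\rangle\le-\rho\|x^\nu-y^\nu\|^2\quad\text{for all }\nu.$$
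Hence $x=y$, and $G^\rho$ is injective.

Take $\|G_J(x_0)\|<\beta'<\beta$, and let $U$ be the open ball of radius $\beta'$ about the origin. For small $\rho$, the ball $U$ contains $G^\rho(x_0)$ and misses $G^\rho(\partial B)$. The nonempty set $U\cap G^\rho(B)=U\cap G^\rho(\bar B)$ is closed in $U$, and it is open by invariance of domain. Therefore $U\subset G^\rho(B)$. So $G^\rho$ has a zero in $B$ and, by injectivity, $\|G^\rho\|\ge\beta'$ outside $B$. Let $\rho\downarrow0$ and then $\beta'\uparrow\beta$. □

We also use the following facts from semialgebraic geometry [1, 3].

- **(S1)** If $p_0$ is in the closure of a semialgebraic set $X$, there is a curve $p(t)$, real analytic near $t=0$, with $p(0)=p_0$ and $p(t)\in X$ for small $t>0$.
- **(S2)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S3)** A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A semialgebraic function on $(0,t_0)$ either vanishes for small $t$ or equals $(A+o(1))t^\gamma$ as $t\downarrow0$, with $A\ne0$ and $\gamma$ rational.

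## 3 Convergence analysis

### 3.1 Two consequences of weak univalence

An isolated solution excludes not only other solutions, but also points that solve some blocks and strictly reverse monotonicity in the remaining ones.

**Lemma 3.1** *Let $F$ be a continuous Cartesian $P_0$ function, $J$ a block resolvent and $\bar x$ an isolated zero of $G_J$. Suppose that $x$ satisfies, for every $\nu$,*
$$(x^\nu,F_\nu(x))\in\Gamma(J_\nu)\qquad\text{or}\qquad\langle x^\nu-\bar x^\nu,F_\nu(x)-F_\nu(\bar x)\rangle<0.$$
*Then $x=\bar x$.*

*Proof* Consider a block in which the second alternative holds. Put $s=x^\nu-F_\nu(x)$, $v=x^\nu+F_\nu(x)$ and $\bar s=\bar x^\nu-F_\nu(\bar x)$. Since $T_\nu(\bar s)=\bar x^\nu+F_\nu(\bar x)$,
$$\|v-T_\nu(\bar s)\|^2-\|s-\bar s\|^2=4\langle x^\nu-\bar x^\nu,F_\nu(x)-F_\nu(\bar x)\rangle<0.$$
By continuity, $\|v-T_\nu(s')\|<\|s-s'\|$ for all $s'$ in a ball $U$ about $\bar s$. In particular, $s\notin U$. The map that equals $T_\nu$ on $U$ and sends $s$ to $v$ is therefore nonexpansive. By Kirszbraun's theorem [10], it extends to a nonexpansive map on $\mathbb R^{n_\nu}$.

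Replace $T_\nu$ by this extension in every such block. We obtain a block resolvent $\tilde J$ with $G_{\tilde J}(x)=0$ and $G_{\tilde J}=G_J$ near $\bar x$. Lemma 2.4, applied to $\tilde J$ and small balls about $\bar x$, shows that $x=\bar x$. □

The second lemma replaces the sign condition $Q<0$ by a linear condition. Let $\Delta_\nu=\{(v,-v):v\in\mathbb R^{n_\nu}\}$. This is a subspace, and $Q<0$ on $\Delta_\nu\setminus\{0\}$.

**Lemma 3.2** *Let $M$ be a continuous Cartesian $P_0$ function with $M(0)=0$. Let $d=(u,w)$ be a nonzero point of its graph with $Q(d^\nu)\le0$ for all $\nu$. Then there are a nonzero point $e$ of the graph and a set $I\subset\{\nu:d^\nu\ne0,\ Q(d^\nu)=0\}$ such that*
$$e^\nu=\tau_\nu d^\nu\ \text{ with }\tau_\nu>0\quad(\nu\in I),\qquad e^\nu\in\Delta_\nu\quad(\nu\notin I). \tag{9}$$

*Proof* Let $\mathcal U$ consist of the nonzero points $e$ of the graph such that, for every $\nu$, either $Q(e^\nu)<0$ or $e^\nu\in\mathbb R_+d^\nu$. It contains $d$. For $e\in\mathcal U$, put $I(e)=\{\nu:e^\nu\ne0,\ Q(e^\nu)=0\}$. If $\nu\in I(e)$, then $e^\nu$ is a positive multiple of $d^\nu$, so $d^\nu\ne0$ and $Q(d^\nu)=0$.

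Choose $\tilde e\in\mathcal U$ for which $I=I(\tilde e)$ is minimal under inclusion. For $\nu\in I$ we have $\|u^\nu+w^\nu\|=\|u^\nu-w^\nu\|>0$. Hence the maps
$$T_\nu(s)=\frac{[\langle s,u^\nu-w^\nu\rangle]_+}{\|u^\nu-w^\nu\|^2}\,(u^\nu+w^\nu)\quad(\nu\in I),\qquad T_\nu=0\quad(\nu\notin I)$$
are nonexpansive and define a block resolvent $J$. For $\nu\notin I$, we have $\Gamma(J_\nu)=\Delta_\nu$. For $\nu\in I$, the set $\Gamma(J_\nu)$ contains $\mathbb R_+d^\nu$. At its other points $Q<0$, because $\|T_\nu(s)\|<\|s\|$ unless $s\in\mathbb R_+(u^\nu-w^\nu)$.

Form $G_J$ with $F=M$. The origin is a zero of $G_J$. Every block of $\tilde e$ lies in $\Gamma(J_\nu)$ or has $Q<0$, so by Lemma 3.1 this zero is not isolated. Thus there is a nonzero point $e$ of the graph with $e^\nu\in\Gamma(J_\nu)$ for all $\nu$. It satisfies $e\in\mathcal U$ and $I(e)\subset I$. Minimality gives $I(e)=I$, which proves (9). □

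### 3.2 Truncation of complementary curves

The *order* $\operatorname{ord}f$ of an analytic function $f$ of $t$ is the index of its first nonzero Taylor coefficient, with $\operatorname{ord}0=\infty$. Below, "for small $t$" means for all sufficiently small $t>0$.

Given an analytic curve $p(t)=\sum_{i\ge0}p_it^i$ and a noninteger $N>0$, define
$$P(t)=\sum_{1\le i<N}p_it^i,\qquad d(t)=P(t)-\sqrt t\,P(t/2),\qquad\hat p(t)=p_0+d(t). \tag{10}$$
Comparing coefficients gives the following rule for every scalar or vector affine map $\ell$.

**(T)** If $\operatorname{ord}\ell(p(t))>N$, then $\ell(\hat p(t))\equiv0$. If $\operatorname{ord}\ell(p(t))<N$, then $\ell(\hat p(t))$ and $\ell(p(t))$ have the same leading term as $t\downarrow0$.

In particular, an affine equation or inequality that holds along $p(t)$ for small $t$ also holds along $\hat p(t)$ for small $t$.

For $p_0\in\Omega_\nu$, let $\mathcal R(p_0)$ be the cone of all $d$ such that $p_0+\kappa d\in\Omega_\nu$ for all sufficiently small $\kappa>0$. Expanding $Q(p_0+\kappa d)=0$ in $\kappa$ shows that $Q=0$ on $\mathcal R(p_0)$.

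The next proposition concerns a single block and is the source of the factor $3$.

**Proposition 3.3** *Let $p(t)=(y(t),z(t))$ be analytic, with $p(t)\in\Omega_\nu$ for small $t$. There is a set $\mathcal N\subset(0,\infty)$, a union of at most two compact intervals, with*
$$\int_{\mathcal N}\frac{dN}N\le\ln3,$$
*such that for each positive noninteger $N\notin\mathcal N$ the curve $d$ in (10) satisfies one of the following.*

*(a) $Q(d(t))<0$ for small $t$.*

*(b) $Q(d(t))=0$ for small $t$. Moreover, if $\tau(t)\to\tau_0\in(0,\infty)$ as $t\downarrow0$, then $d(t)+\tau(t)d(t/2)\in\mathcal R(p_0)$ for small $t$.*

*The integral is zero if $n_\nu\le2$ or $y(0)+z(0)\in\operatorname{int}\mathcal K^{n_\nu}$.*

*Proof* Write $\hat p=(\hat y,\hat z)$. Alternative (b) holds whenever a fixed convex set $S\subset\Omega_\nu$ contains $p_0$ and contains $\hat p(t)$ for small $t$. Indeed, $S-p_0$ then generates a convex cone inside $\mathcal R(p_0)$.

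If $n_\nu\le2$, then $\Omega_\nu$ is a finite union of polyhedra. The analytic curve $p(t)$ stays in one of them for small $t$, and by (T) so does $\hat p(t)$. We take $\mathcal N=\emptyset$. The same choice works if $p\equiv0$.

Now let $n_\nu\ge3$ and $p\not\equiv0$. The statement is symmetric in $y$ and $z$, so we may assume that
$$a:=\operatorname{ord}y\le b:=\operatorname{ord}z.$$
Let $\bar y\in\mathcal K^{n_\nu}$ be the leading coefficient of $y$. If $\bar y$ is an interior point, then $z\equiv0$. By (T), we may then take $S=\mathcal K^{n_\nu}\times\{0\}$ and $\mathcal N=\emptyset$.

Otherwise, use the coordinates (5). Then $\operatorname{ord}y_1=a$, and $\theta=y_2/y_1$ is analytic of some order $c\in[1,\infty]$. If $b<\infty$, formula (6) holds for small $t$, so the orders of the coordinates are
$$(y_1,y_2,y_3):\ (a,\ a+c,\ a+2c),\qquad(z_1,z_2,z_3):\ (b+2c,\ b+c,\ b). \tag{11}$$
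Put $\mathcal N=\emptyset$ if $c=\infty$, and otherwise put
$$\mathcal N=[a+c,\ b+c]\setminus(a+2c,\ b).$$
For $b=\infty$ this means $[a+c,a+2c]$. If $b\le a+2c$, the integral is at most $\ln\frac{a+3c}{a+c}\le\ln3$. If $b>a+2c$, it equals
$$\ln\frac{a+2c}{a+c}+\ln\Big(1+\frac cb\Big)\le\ln2+\ln\frac32=\ln3.$$
If $y(0)+z(0)$ is an interior point, then $a=b=0$, and $\mathcal N$ has at most one element. It remains to treat the three ranges of $N$ outside $\mathcal N$.

**Case 1:** $N<a+c$. By (T), $\hat y_2=0$ and $\hat y_1,\hat y_3,\hat z_3\ge0$. If $b=\infty$, take $S=\mathcal K^{n_\nu}\times\{0\}$. If $b<\infty$, then (11) also gives $\hat y_3=0$, $\hat z_1=0$ and $\hat z_2=0$, and we take $S=\mathbb R_+(1,0,0)\times\mathbb R_+(0,0,1)$. Thus (b) holds.

**Case 2:** $a+2c<N<b$. Here $z(0)=0$ and $\hat z=0$, so $d=(u,0)$ and $Q(d)=0$. The inequality $2y_1y_3\ge\|y_2\|^2$ gives $\operatorname{ord}y_3\le a+2c$. Hence all three coordinates of $\hat y$ have the same leading terms as those of $y$. Let $v=u(t)+\tau(t)u(t/2)$.

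If $a=0$, then $y(0)=\bar y$ and $v_3>0$. By (5), $\bar y+\kappa v\in\mathcal K^{n_\nu}$ for small $\kappa>0$, as required.

If $a\ge1$, then $p_0=0$ and $u=\hat y$. Let $A_1t^a$ and $A_2t^{a+c}$ be the leading terms of $y_1$ and $y_2$. Then
$$\hat y_3(t)\ge\Big(\frac{\|A_2\|^2}{2A_1}+o(1)\Big)t^{a+2c}.$$
With $\beta=2^{-a}\tau_0$ and $\gamma=2^{-c}$, we obtain
$$2v_1v_3-\|v_2\|^2\ge\|A_2\|^2t^{2a+2c}\big[(1+\beta)(1+\beta\gamma^2)-(1+\beta\gamma)^2+o(1)\big].$$
The bracket tends to $\beta(1-\gamma)^2>0$, and $v_1>0$. Hence $v\in\mathcal K^{n_\nu}$ for small $t$, and (b) holds.

**Case 3:** $N>b+c$. Put $k=a+b+2c$. By (6), there is $A>0$ such that the products $y_1z_1$, $\langle y_2,z_2\rangle$ and $y_3z_3$ have leading terms
$$At^k,\qquad-2At^k,\qquad At^k.$$
By (T), each corresponding product for $\hat p$ either vanishes or has the same leading term. The middle one does not vanish, since $a+c\le b+c<N$. Hence $\langle\hat y,\hat z\rangle\le o(t^k)$. Moreover,
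$$Q(d(t))=\langle\hat y,\hat z\rangle-y_1(0)\hat z_1-z_3(0)\hat y_3, \tag{12}$$
and both subtracted terms are nonnegative.

If $N<b+2c$, then $\hat z_1=0$, so $\langle\hat y,\hat z\rangle\le(-A+o(1))t^k$. If $N>b+2c$ and $a=0$, then $y_1(0)\hat z_1=(A+o(1))t^k$. In both situations (12) gives (a).

Finally, let $N>b+2c$ and $a\ge1$. Then $p_0=0$, and all six orders in (11) are below $N$. Each of the six coordinates of $d(t)$ therefore agrees with that of $p(t)-\sqrt t\,p(t/2)$ up to a relative error $O(t)$. Since $Q(p(t))=Q(p(t/2))=0$,
$$Q(d(t))=-\sqrt t\,\big[\langle y(t),z(t/2)\rangle+\langle y(t/2),z(t)\rangle\big]+O(t^{k+1}).$$
By (6),
$$\langle y(t),z(t')\rangle=\tfrac12y_1(t)z_3(t')\|\theta(t)-\theta(t')\|^2 .$$
So the bracket is positive and has order exactly $k$, which gives (a). □

### 3.3 The error bound and the rate

A function is *piecewise affine* if it is continuous and $\mathbb R^n$ is a finite union of polyhedra on each of which it is affine. Such a function is Lipschitz continuous and semialgebraic.

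**Theorem 3.4** *Let $F$ be a piecewise affine Cartesian $P_0$ function. Suppose that (1) has a unique solution $x_*$, with $m$ degenerate blocks. Then there are $C,\delta>0$ such that*
$$\|x-x_*\|\le C\|G(x)\|^{1/3^m}\qquad\text{for all }x\in\mathbb R^n\text{ with }\|G(x)\|\le\delta.$$

*Proof* Let $z_*=F(x_*)$ and $p_*=(x_*,z_*)$. For small $u$ we have $F(x_*+u)=z_*+M(u)$, where $M$ is the directional derivative of $F$ at $x_*$. The map $M$ is continuous and positively homogeneous, and it is linear on each of finitely many polyhedral cones that cover $\mathbb R^n$. By scaling, $M$ is a Cartesian $P_0$ function.

We claim that, for some $\rho>0$,
$$\|z-F(y)\|\ge\rho\|p-p_*\|^{3^m}\quad\text{for all }p=(y,z)\in\Omega\text{ with }\|p-p_*\|\le\rho. \tag{13}$$
Suppose that this is false.

**Step 1: choice of a truncation.** The point $(p_*,0)$ lies in the closure of the semialgebraic set
$$\{(p,\rho):\ p=(y,z)\in\Omega,\ \|z-F(y)\|<\rho\|p-p_*\|^{3^m}\}.$$
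By (S1), there is a nonconstant analytic curve $p(t)=(y(t),z(t))$, lying in $\Omega$ for small $t$, with $p(0)=p_*$ and
$$\|z(t)-F(y(t))\|=O(t^{3^ma_0+1}),\qquad a_0:=\operatorname{ord}(p-p_*)\ge1.$$
For small $t$, the vector $y(t)-x_*$ stays in one polyhedral cone $S$ on which $M$ equals a linear map $M_S$. Thus $z(t)-z_*-M_S(y(t)-x_*)$ has order at least $3^ma_0+1$.

Apply Proposition 3.3 to each block to obtain sets $\mathcal N_\nu$. Their union has measure at most $m\ln3$ with respect to $dN/N$. The interval $(a_0,\,3^ma_0+1)$ has larger measure, so it contains a noninteger $N$ outside every $\mathcal N_\nu$.

Define $d(t)=(u(t),w(t))$ by (10) with this $N$. By (T), for small $t$,
$$d(t)\ne0,\qquad u(t)\in S,\qquad w(t)=M_Su(t).$$
So $d(t)$ is a nonzero point of the graph of $M$. By Proposition 3.3, $Q(d^\nu(t))\le0$ for all $\nu$.

**Step 2: passage to linear conditions.** For each small $t$, Lemma 3.2 gives a set $I$ and a point $e(t)$ of the graph satisfying (9). By homogeneity, we may require $\|e(t)\|=1$. For fixed $I$, these conditions on $(t,e)$ are semialgebraic. By (S2) and (S3), we may therefore take $I$ independent of $t$ and $e(t)$ semialgebraic, for small $t$.

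Now (S3) has three consequences. The curve $e(t)$ converges to a unit vector. Its first component stays in one of the cones on which $M$ is linear. For $\nu\in I$, the positive function $\tau_\nu(t)=\|e^\nu(t)\|/\|d^\nu(t)\|$ is such that $\tau_\nu(t/2)/\tau_\nu(t)$ has a limit in $(0,\infty)$.

**Step 3: the contradiction.** Fix a small $t$ and put $\bar e=e(t)+e(t/2)$. By Step 2, $\bar e$ is a nonzero point of the graph of $M$. If $\nu\notin I$, then $\bar e^\nu\in\Delta_\nu$, so $\bar e^\nu=0$ or $Q(\bar e^\nu)<0$. If $\nu\in I$, then $Q(d^\nu(t))=0$, so Proposition 3.3(b) applies and
$$\bar e^\nu=\tau_\nu(t)\Big(d^\nu(t)+\frac{\tau_\nu(t/2)}{\tau_\nu(t)}\,d^\nu(t/2)\Big)\in\mathcal R(p_*^\nu).$$
For small $\kappa>0$, we thus have $p_*+\kappa\bar e=(x,F(x))$ with $x\ne x_*$, and every block satisfies
$$(x^\nu,F_\nu(x))\in\Omega_\nu\qquad\text{or}\qquad\langle x^\nu-x_*^\nu,F_\nu(x)-F_\nu(x_*)\rangle<0.$$
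This contradicts Lemma 3.1 with $J=[\cdot]_+$, and (13) is proved.

**Step 4: the natural residual.** For $x$ near $x_*$, put $y=x-G(x)$ and $z=F(x)-G(x)$. Then $y=[y-z]_+$, so $(y,z)$ is a point of $\Omega$ near $p_*$. If $L$ is a Lipschitz constant of $F$, then $\|z-F(y)\|\le(1+L)\|G(x)\|$. By (13),
$$\|x-x_*\|\le\|G(x)\|+\big(\rho^{-1}(1+L)\|G(x)\|\big)^{1/3^m}.$$
This proves the bound on a small ball about $x_*$. By Lemma 2.4, $\|G\|$ is bounded away from zero outside that ball, and we take $\delta$ below this bound. □

**Theorem 3.5** *Assume the hypotheses of Theorem 3.4.*

*(a) Let $R$ exceed all spectral values of $F(x_*)$. There are $C,\bar\eta>0$ such that, for every penalty function $\psi$ with $\eta_R(\psi)\le\bar\eta$, equation (7) is solvable and each of its solutions satisfies*
$$\|x-x_*\|\le C\,\eta_R(\psi)^{1/3^m}.$$

*(b) Let $\sigma>0$ and let Assumption 2.1 hold. There are $C,\bar\varepsilon>0$ such that, whenever $\varepsilon_{\mu,\alpha}\le\bar\varepsilon$, the APE (2) is solvable and each of its solutions satisfies (3). In particular, the error is $O(\alpha^{-1/(3^m\sigma)})$ as $\alpha\to\infty$ if $\mu$ is chosen so that $h_{\mu,\alpha}\le\alpha^{-1/\sigma}$.*

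*Proof* Since $F(x_*)=[x_*-F(x_*)]_-$, all spectral values of $x_*-F(x_*)$ exceed $-R$. Choose a ball $B$ about $x_*$ such that the same holds for $x-F(x)$ on $\bar B$. By Lemma 2.1,
$$\|G_j(x)-G(x)\|\le\sqrt r\,\eta_R(\psi)\qquad(x\in\bar B).$$
Let $\beta=\min_{\partial B}\|G\|>0$, and define $\bar\eta$ by $\sqrt r\,\bar\eta=\min\{\delta,\beta/3\}$. Then $\|G_j(x_*)\|\le\beta/3$, while $\|G_j\|\ge2\beta/3$ on $\partial B$. By Lemma 2.4, equation (7) has a solution in $B$ and none outside $B$. Each solution satisfies $\|G(x)\|\le\sqrt r\,\eta_R(\psi)$, so Theorem 3.4 gives (a). Part (b) follows from Lemma 2.2. □

## 4 A worst-case example

We now show that the exponent in Theorems 3.4 and 3.5 is the best possible for every $m$. In the example, two scalar blocks register the error of the penalty function. This error then passes along a chain of $m$ cones, each of which takes a cube root.

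**Example 1** Let $m\ge0$, $R>0$ and $\mathcal K=\mathbb R_+\times\mathbb R_+\times(\mathcal K^3)^m$. In the standard coordinates, write $x=(v,w,x^1,\dots,x^m)$ with $x^\nu=(x^\nu_1,x^\nu_2,x^\nu_3)$. Put
$$f_0=2v-w,\qquad f_\nu=x_3^\nu\quad(1\le\nu\le m),$$
and define
$$F(x)=\big(v,\ w+R,\ F_1(x),\dots,F_m(x)\big),\qquad F_\nu(x)=\big(x_1^\nu-1,\ x_2^\nu-1,\ -f_{\nu-1}\big).$$

The matrix of $F$ is block lower triangular, with positive semidefinite diagonal blocks. Hence $F$ is a Cartesian $P_0$ function: in Definition 2.3, take the first block in which the two points differ.

A solution of (1) must have $v=w=0$, so $f_0=0$. If $f_{\nu-1}=0$, the conditions on $x^\nu$ say that it minimizes $(x_1^\nu-1)^2+(x_2^\nu-1)^2$ over $\mathcal K^3$. This forces $x^\nu=(1,1,0)$ and $f_\nu=0$. The unique solution is therefore
$$x_*=\big(0,0,(1,1,0),\dots,(1,1,0)\big),$$
and it has exactly $m$ degenerate blocks.

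**Theorem 4.1** *In Example 1, let $\psi$ be any penalty function. Every solution $x$ of (7) satisfies*
$$\|x-x_*\|\ge\min\big\{\tfrac12,\ \eta_R(\psi)^{1/3^m}\big\}. \tag{14}$$
*In particular, let $R=1$ and let Assumption 2.1 hold. Then for all $\sigma,\alpha,\mu>0$ the APE (2) is solvable, and every solution satisfies*
$$\|x_{\mu,\alpha}-x_*\|\ge\min\Big\{\tfrac14,\ c_\sigma\big(\alpha^{-1/\sigma}+h_{\mu,\alpha}\big)^{1/3^m}\Big\}. \tag{15}$$

*Proof* Write $\eta=\eta_R(\psi)$. The first two equations of (7) give $v=h$ and $w=l_R$. Hence
$$\|x-x_*\|\ge\eta,\qquad f_0=2h-l_R\ge\eta\ge h,\qquad f_0>0.$$
This proves (14) for $m=0$. For $1\le\nu\le m$, we claim that
$$f_{\nu-1}\ge h\ \text{ and }\ f_{\nu-1}>0\quad\Longrightarrow\quad f_\nu\ge\min\{\tfrac12,\ f_{\nu-1}^{1/3}\}. \tag{16}$$

Put $f=f_{\nu-1}$ and write $x^\nu=(x_1,\varrho\cos\vartheta,\varrho\sin\vartheta)$ with $\varrho\ge0$. The spectral values are $\lambda_1=x_1-\varrho$ and $\lambda_2=x_1+\varrho$. Let
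$$A=\tfrac12\big(\psi(\lambda_1)+\psi(\lambda_2)\big),\qquad D=\tfrac12\big(\psi(\lambda_1)-\psi(\lambda_2)\big)\ge0.$$
Then $\psi(x^\nu)=(A,-D\cos\vartheta,-D\sin\vartheta)$, so this block of (7) reads
$$x_1=1+A,\qquad(\varrho+D)\cos\vartheta=1,\qquad f=D\sin\vartheta. \tag{17}$$
Since $f>0$, we may take $\vartheta\in(0,\pi/2)$. The first two equations in (17) are equivalent to
$$\lambda_1=j(1-\sec\vartheta),\qquad\lambda_2=j(1+\sec\vartheta). \tag{18}$$
In particular, $\lambda_1\le h\le f$, and therefore
$$2D\le\psi(\lambda_1)=\lambda_1+\sec\vartheta-1\le f+\sec\vartheta-1.$$
Multiplying by $\sin\vartheta$ gives $2f\le f+\tan\vartheta-\sin\vartheta$, that is,
$$f\le\tan\vartheta-\sin\vartheta=\frac{\sin^3\vartheta}{\cos\vartheta\,(1+\cos\vartheta)}. \tag{19}$$
By (17) and (19),
$$f_\nu=\varrho\sin\vartheta=\tan\vartheta-f\ge\sin\vartheta.$$
If $\sin\vartheta\le\frac12$, the denominator in (19) exceeds $1$, so $\sin\vartheta\ge f^{1/3}$. This proves (16).

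Suppose now that $\|x-x_*\|<\frac12$. Then $\eta<\frac12$, and $f_\nu<\frac12$ for $\nu\ge1$. Induction with (16) gives $f_\nu\ge\eta^{1/3^\nu}\ge\eta\ge h$ for all $\nu$. Since $\|x-x_*\|\ge f_m$, we obtain (14). Lemma 2.2 then gives (15).

For solvability, note that $\psi_{\mu,\alpha}(t)\to\infty$ as $t\to-\infty$. With $\lambda_1$ and $\lambda_2$ defined by (18), the continuous function $D\sin\vartheta$ vanishes at $\vartheta=0$ and tends to infinity as $\vartheta\uparrow\pi/2$. Thus (17) is solvable for every $f>0$. The solution has $f_\nu>0$, because $\lambda_1<\lambda_2$. Hence the blocks can be solved one after another. □

**Remark 4.2** The exponent in Theorem 3.4 is also sharp. In Example 1, take $R=1$ and $\psi(t)=\alpha[t]_-$, so that $\eta_1(\psi)=1/(1+\alpha)$. By Theorem 3.5(a), solutions $x_\alpha$ of (7) exist for large $\alpha$ and converge to $x_*$. They satisfy
$$G(x_\alpha)=-[x_\alpha]_-=-F(x_\alpha)/\alpha=O(1/\alpha),$$
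whereas (14) gives $\|x_\alpha-x_*\|\ge(1+\alpha)^{-1/3^m}$ for large $\alpha$.

**Remark 4.3** The slow convergence is visible in small dimensions. Take $R=1$ and $\sigma=1$, the power used in the experiments of [15]. The chain (8), which holds for all $\mu$ and $\alpha$, gives $h-l_1\ge1/(1+\alpha)$ and hence $\eta_1\ge1/(2+2\alpha)$. For $m=3$, the problem has eleven variables and integer data of absolute value at most $2$. By (14), every solution of the APE is at distance at least $\frac12$ from $x_*$, for every $\mu>0$ and every $\alpha\le2^{26}-1\approx6.7\times10^7$.

## 5 Conclusions

For piecewise affine Cartesian $P_0$ problems with a unique solution and $m$ degenerate blocks, the worst-case exponent of the local error bound is exactly $3^{-m}$. Under Assumption 2.1, the worst-case order of the smoothing power penalty error is exactly $(\alpha^{-1/\sigma}+h_{\mu,\alpha})^{1/3^m}$. The approach of [15] thus keeps a rate with a dimension-independent exponent on this class, although the constants depend on the problem. Each degenerate cone can divide the exponent by three, and tuning the smoothing parameter cannot prevent this loss. There is no conflict with [15], since for $m\ge1$ the function in Example 1 does not depend on $x_3^m$ and so is not a uniform $\xi$-$P$ function.

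Lemmas 3.1 and 3.2 do not use the shape of the cones. The main step towards a sharp result for semidefinite blocks would be a counterpart of Proposition 3.3, which we leave open.
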